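\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\alg}{\textsc{BaRe}}

\title{The Price of Global Concave Rewards in\\ Reinforcement Learning without Resets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent follows a single trajectory of an unknown Markov decision process, collects a $K$-dimensional outcome at each step, and is judged by a Lipschitz concave function of the average outcome. We determine how much harder this is than learning with a scalar reward. The state space is arbitrary. We assume that every fixed linear scalarization has bias span at most $C$ and can be learned with cumulative regret $\tilde O(\sqrt{Cn})$ in $n$ steps. If the horizon $T$ is known, the regret in the concave objective is $\tilde O(\sqrt{KC/T})$. If the guarantee has to hold at all times, it is $\tilde O(K^{1/6}(C/T)^{1/3})$. For $T\ge CK^2$, both rates are optimal in $K$, $C$ and $T$ up to logarithms, among all algorithms. The upper bounds come from a black-box reduction that never needs to reset the environment, return to a state, or repeat a policy. The reduction also handles convex constraints without Slater's condition, and knapsacks with small budgets.
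\end{abstract}

\section{Introduction}
Many goals of a reinforcement learning agent are not sums of rewards. Fairness among objectives, uniform exploration and compliance with budgets are all concave functions of an average outcome vector. \citet{Cheung19} formulates this problem as online MDPs with global concave rewards (MDPwGR), on a single trajectory of a finite communicating MDP. For Lipschitz objectives he obtains an anytime regret of order $T^{-1/3}$, whereas scalar rewards allow $T^{-1/2}$. He asks whether the slower rate is necessary, whether better scalar algorithms can be incorporated, and whether knapsack constraints require budgets linear in $T$.

These questions are instances of a broader one. Scalar regret bounds are now known for many classes of MDPs, and the concave or constrained version of each class has been treated by redesigning the scalar algorithm. \emph{Given only that scalar rewards can be learned in a class, how well can concave rewards be learned in it?}

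We answer this question for average-reward problems with bounded bias span. When the scalar regret is $\tilde O(\sqrt{Cn})$ and the span is at most $C$, the worst-case regret over such classes is
\[
\tilde\Theta\Big(\sqrt{KC/T}\Big)\ \text{ at a known horizon},\qquad
\tilde\Theta\Big(K^{1/6}(C/T)^{1/3}\Big)\ \text{ for anytime guarantees}.
\]
At a known horizon, concavity thus costs a factor $\sqrt K$ and leaves the exponent of $T$ intact. For anytime guarantees the exponent changes, even with $K=2$ and diameter $1$, and it becomes exactly the exponent that \citet{Cheung19} asks about.

Our algorithm \alg\ (\underline{Ba}lance and \underline{Re}-solve) can do only three things with the scalar learner: start it on a weight vector, watch its outcomes, and stop it. It spends half of the remaining time on $\tilde O(K)$ runs of the learner. These are chosen so that \emph{lengthening each run by a factor between $1$ and $6$} would give a near-optimal total outcome. The runs cannot actually be lengthened or repeated. They do, however, certify that a near-optimal completion still exists, and the algorithm recurses on the other half of the time.

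\textbf{Related Literature.} Concave objectives and knapsacks were studied for bandits by \citet{AD14} and \citet{BKS18}. Modular primal-dual schemes, such as that of \citet{ISSS19}, need a learner that tolerates a reward changing at every round. \citet{HKSV19} and \citet{ZODS21} reduce concave objectives to a sequence of scalar problems. With a generic scalar solver and a non-smooth objective, the bound of \citet[Lemma 2]{ZODS21} is of order $\epsilon^{-4}$ samples, which corresponds to the rate $T^{-1/4}$. They conjecture that every scalar algorithm can be adapted to known changing rewards. \citet{MJ22} reduce episodic constrained problems to reward-free exploration, a stronger primitive than ours. \citet{LMV26} treat episodic concave utilities with linear function approximation.

On a single trajectory, the results we know are specific to a class. For tabular weakly communicating constrained MDPs, \citet{CJL22} obtain cumulative regret $\tilde O(T^{2/3})$ efficiently and $\tilde O(\sqrt T)$ inefficiently. \citet{YBL26b} obtain $\tilde O(\sqrt T)$ efficiently under Slater's condition. For linear MDPs, \citet{YBL26a} obtain $\tilde O(T^{2/3})$ efficiently. We are not aware of a published reduction that preserves the scalar rate without resets.

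We borrow several ideas. Our choice of weights softens the center-of-gravity method \citep{Levin65,Newman65,BV04} by continuous exponential weighting \citep{Cover91}. Cutting planes are known to give primal certificates \citep{NOR10} and have been applied to constrained MDPs \citep{Gladin23}; what we need in addition is a certificate with nearly equal coefficients. We add the iterates of two dual learners as in \citet{Cutkosky19}. Our targets are in the spirit of response-based approachability \citep{BS15}, and re-solving a residual problem is standard in revenue management \citep{JK12}.

\textbf{Organization of the Paper.} Section \ref{sec:def} sets up the model. Section \ref{sec:alg} describes the obstacles, the algorithm and the three theorems. Section \ref{sec:ana} proves the bound for a known horizon. Section \ref{sec:any} proves the anytime bound and both lower bounds. Section \ref{sec:app} gives applications, and Section \ref{sec:end} lists what remains open.

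\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\|y\|_\Sigma=(y^\top\Sigma y)^{1/2}$. Distances and Lipschitz constants refer to $\|\cdot\|_\infty$. A \emph{weight} is a vector $\theta\in\R^K$ with $\|\theta\|_1=1$. The notation $\tilde O(\cdot)$ hides factors polylogarithmic in $K$, $C$, $1/\delta$ and the number of steps.

\section{Problem Definition on General State Spaces}\label{sec:def}
\textbf{Dynamics.} The state and action spaces are arbitrary measurable spaces. At time $t$ the agent is in state $s_t$ and picks an action $a_t$. An outcome $V_t\in[0,1]^K$ and a state $s_{t+1}$ are then drawn from an unknown law that depends only on $(s_t,a_t)$, and both are observed. The state may be the whole history, so partially observed environments are included. We put $\bar V_{1:t}=\frac1t\sum_{q\le t}V_q$.

\textbf{Bounded Span.} In place of a finite diameter, we assume a Bellman inequality for each weight.
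\begin{assumption}\label{ass:span}
There are an integer $H\ge1$ and a non-empty compact convex set $\VV\subseteq[0,1]^K$, with support function $\rho(\theta)=\max_{v\in\VV}\theta^\top v$, such that every weight $\theta$ admits a function $h_\theta$ from states to $[0,H]$ with
\[
\E\big[\theta^\top V_t+h_\theta(s_{t+1})\,\big|\,s_t=s,\ a_t=a\big]\le\rho(\theta)+h_\theta(s)\qquad\text{for all }s,a.
\]
\end{assumption}
One should think of $\VV$ as the set of achievable long-run averages, and of $\rho(\theta)$ and $h_\theta$ as the optimal gain and bias. The agent knows none of them. In a finite communicating MDP with diameter $D\ge 1$, the assumption holds with $H=\lceil D\rceil$ \citep{BT09}, where $\VV$ is the set of mean outcomes of stationary state-action frequencies.

\textbf{Scalar Learner.} The agent is given an algorithm for fixed scalar rewards.
\begin{assumption}\label{ass:learner}
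There is an algorithm $\mathsf A(\theta,\delta)$ with the following property. Started in any state with any weight $\theta$, with probability at least $1-\delta$ its outcomes satisfy
\[
n\rho(\theta)-\theta^\top(V_1+\dots+V_n)\le R_\delta(n)\qquad\text{for all }n\ge1.
\]
Here $R_\delta:[0,\infty)\to[0,\infty)$ is non-decreasing and concave.
\end{assumption}
For an integer $C\ge1$, a class of MDPs is \emph{$C$-learnable} if its members satisfy both assumptions with $H\le C$ and with a common learner for which $R_\delta(n)=\tilde O(\sqrt{Cn})$.

\textbf{Offline Benchmark and Regret.} The agent knows a function $g$ on $[0,1]^K$. Let $v^*$ maximize $g$ over $\VV$, and put
\[
\opt=g(v^*),\qquad \Reg(t)=\opt-g(\bar V_{1:t}).
\]
In finite communicating MDPs, this is the regret of \citet{Cheung19}. We treat two settings together, through a cumulative \emph{shortfall} $\Sh(t)$.
\begin{itemize}
\item[(L)] The function $g$ is concave and $L$-Lipschitz, and $\Sh(t)=t\,\Reg(t)_+/L$. The agent need not know $R_\delta$ or $H$.
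\item[(Q)] The function $g:[0,1]^K\to[-\infty,\infty)$ is quasi-concave and upper semicontinuous, and $\Sh(t)=t\,\dist(\bar V_{1:t},\mathcal C)$, where $\mathcal C=\{w:g(w)\ge\opt\}$. The agent knows $R_\delta$ and $H$.
\end{itemize}
Setting (Q) covers hard constraints. The benchmark is essentially unbeatable. Indeed, summing the Bellman inequality shows that $\dist(\E\bar V_{1:T},\VV)\le H/T$ for every policy, so in (L) Jensen's inequality gives $\E g(\bar V_{1:T})\le\opt+LH/T$.

\section{Challenges of a Reduction, and Algorithm \alg}\label{sec:alg}
\textbf{Challenges.} Every change of weight restarts the learner. With $m$ runs of equal length, the learner loses a total of order $\sqrt{mT}$. Gradient steps on the weight leave an imbalance of order $T/\sqrt m$, and the best choice of $m$ only gives $T^{3/4}$. To preserve the rate $\sqrt T$, the number of runs has to be polylogarithmic in $T$.

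Cutting-plane methods make this few queries, and some convex combination of their answers is near-optimal. Two difficulties remain. First, that combination may ignore most answers, although every run counts towards $\bar V_{1:T}$ in proportion to its length. Second, an answer cannot be reproduced. The states of a run may never be seen again, and a second run with the same weight may give a very different outcome vector.

\textbf{Algorithm.} Algorithm \ref{alg:main} takes a horizon $T\ge2$ and works in $p=\lceil\log_2T\rceil$ phases. At the start of phase $i$, there are $T_i$ steps left, and $z_i$ is the sum of all outcomes so far. The phase lasts $\lfloor T_i/2\rfloor$ steps and is divided into \emph{blocks}. Each block is one fresh run of the learner. We write $R=R_{\delta/(2T)}$ and
\begin{gather*}
\ell=\lceil T/K\rceil,\qquad M=\lceil 30000\,K\log(4T)\rceil,\qquad \Lambda=3M\log(3T)+\log(2/\delta),\\
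E=6M\,R(T/M)+41\sqrt{HT\Lambda},\qquad B=301\,\ell\sqrt K\log(9KT).
\end{gather*}
We make no attempt to optimize constants.

\begin{algorithm}[t]
\caption{\alg$(T,\delta)$}\label{alg:main}
\begin{algorithmic}[1]
\State Set $T_1=T$ and $z_1=0$.
\For{phase $i=1,\dots,p$}
 \For{block $j=1,2,\dots$, until the phase has lasted $\lfloor T_i/2\rfloor$ steps}
  \State Compute $\theta_j$ and $\hat\Sigma_j$ from the vectors $Y_1,\dots,Y_{j-1}$ of this phase.
  \State Start a fresh copy of $\mathsf A(\theta_j,\delta/(2T))$ in the current state. Set $Y^{(0)}=0$.
  \For{$n=1,2,\dots$}
   \State Let the copy take one step. Let $W^{(n)}$ be the sum of its $n$ outcomes.
   \State Compute the target $u^{(n)}$, and set $Y^{(n)}=nu^{(n)}-W^{(n)}$.
   \If{$\|Y^{(n)}\|_{\hat\Sigma_j}\ge1/200$}
    \State Pick $Y_j$ on the segment $[Y^{(n-1)},Y^{(n)}]$ with $\|Y_j\|_{\hat\Sigma_j}=1/200$.
    \State End the block, and call it \emph{full}.
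   \ElsIf{$n=\ell$ or the phase is over}
    \State Set $Y_j=Y^{(n)}$ and end the block.
   \EndIf
  \EndFor
  \State Record the length $n_j=n$ and the total outcome $W_j=W^{(n)}$.
 \EndFor
 \State Set $T_{i+1}=\lceil T_i/2\rceil$ and $z_{i+1}=z_i+\sum_jW_j$.
\EndFor
\State One step remains. Take any action.
\end{algorithmic}
\end{algorithm}

\textbf{Targets.} After $n$ steps of block $j$, the learner's return indicates that $\VV$ lies approximately in
\[
U=\big\{u\in[-1,2]^K:\ \theta_j^\top u\le\theta_j^\top W^{(n)}/n\big\}.
\]
The target is the point of $U$ that the agent would most like to have as her average over the last $T_i$ steps. Precisely, $u^{(n)}$ is the first component of a solution $(u,w)\in U\times[0,1]^K$ of
\begin{align}
\text{(L):}\quad&\max\ Tg(w)-L\|z_i+T_iu-Tw\|_\infty,\label{eq:targetL}\\
\text{(Q):}\quad&\max\ g(w)\quad\text{s.t. }\ \|z_i+T_iu-Tw\|_\infty\le(i-1)E+T_iR(n)/n.\label{eq:targetQ}
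\end{align}
Solutions exist, since the feasible sets are compact and contain $u=W^{(n)}/n$, $w=(z_i+T_iu)/T$. By construction, every block satisfies
\begin{equation}\label{eq:Y}
\theta_j^\top Y_j\le0,\qquad\|Y_j\|_\infty\le2n_j\le2\ell,\qquad\|Y_j\|_{\hat\Sigma_j}\le1/200.
\end{equation}

\textbf{Weights.} Let $\psi(a)=a-|a|/3=\min_{c\in[2/3,4/3]}ca$. Before block $j$, define
\[
f_j(x)=2^{-K}\exp\Big(-\|x\|_1+\sum_{q<j}\psi(x^\top Y_q)\Big),\qquad Z_j=\int_{\R^K}f_j(x)\,dx.
\]
We will see that $Z_j<\infty$, so $f_j/Z_j$ is a log-concave density. Let $\mu_j$ and $\Sigma_j$ be its mean and covariance. The algorithm may use the exact moments, or any estimates with
\begin{equation}\label{eq:moments}
\|\hat\mu_j-\mu_j\|_{\Sigma_j^{-1}}\le1/40,\qquad\tfrac14\Sigma_j\preceq\hat\Sigma_j\preceq4\Sigma_j.
\end{equation}
Further, put $y_j=\sum_{q<j}Y_q$ and
\[
\Xi(y)=\log\Big(\frac1K\sum_{k=1}^K\cosh\big(\lambda\, y(k)\big)\Big),\qquad\lambda=\frac1{300\,\ell\sqrt K},\qquad d_j=\hat\mu_j+K\nabla\Xi(y_j),
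\]
where $y(k)$ is the $k$th coordinate of $y$. The weight is $\theta_j=d_j/\|d_j\|_1$, or any weight if $d_j=0$. The term $\hat\mu_j$ is responsible for the accuracy at time $T$. The term $K\nabla\Xi(y_j)$ limits the imbalance at earlier times.

\textbf{Main Results.} The first theorem is the reduction for a known horizon.
\begin{theorem}\label{thm:known}
Under Assumptions \ref{ass:span} and \ref{ass:learner}, in setting (L) or (Q), \alg$(T,\delta)$ starts the learner $O(K\log^2T)$ times. From any initial state, with probability at least $1-\delta$,
\begin{align}
\Sh(T)&\le pE+1=\tilde O\Big(K\,R(T/K)+\sqrt{KHT}\Big),\label{eq:final}\\
\max_{t\le T}\Sh(t)&\le p(E+B)+1=\tilde O\Big(K\,R(T/K)+\sqrt{KHT}+T/\sqrt K\Big).\label{eq:inter}
\end{align}
In particular, $\Sh(T)=\tilde O(\sqrt{KCT})$ on a $C$-learnable class, and $\Reg(T)=\tilde O(L\sqrt{KC/T})$ in setting (L).
\end{theorem}
The second theorem removes the horizon.
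\begin{theorem}\label{thm:any}
On a $C$-learnable class, run \alg$(CK^2b^2,\delta/(2b^2))$ for $b=1,2,\dots$ in succession. With probability at least $1-\delta$, for all $T\ge CK^2$,
\[
\max_{t\le T}\Sh(t)=\tilde O\big(K^{1/6}C^{1/3}T^{2/3}\big).
\]
\end{theorem}
The third theorem shows that neither rate can be improved. It applies to all algorithms, including those designed for the class in question.
\begin{theorem}\label{thm:lower}
For all integers $K\ge2$ and $C\ge16$, there are a $1$-Lipschitz concave $g$ and a $C$-learnable class of finite MDPs of diameter $1$ with the following property. For every $T\ge CK^2$ and every algorithm:
\begin{itemize}
\item[(i)] some MDP in the class has $T\,\E\Reg(T)\ge\frac1{80}\sqrt{KCT}$;
\item[(ii)] some MDP in the class has $\max_{t\le T}t\,\E\Reg(t)\ge\frac1{360}K^{1/6}C^{1/3}T^{2/3}$.
\end{itemize}
\end{theorem}
Part (ii) bears on the conjecture of \citet{ZODS21}. On a single trajectory, no way of adapting scalar learners to changing rewards can give the anytime rate $T^{-1/2}$ for every class.

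\section{Analysis of \alg\ for a Known Horizon}\label{sec:ana}
We first put the two settings in a common form. For $x\in\R^K$, let $\Delta(x)=\dist(x,\mathcal C)$ in setting (Q). In setting (L), let
\[
\Delta(x)=\Big(\min_{w\in[0,1]^K}\Big\{\frac{\opt-g(w)}L+\|x-w\|_\infty\Big\}\Big)_+,
\]
which equals $(\opt-g(x))_+/L$ on $[0,1]^K$. In both cases $\Delta$ is non-negative, convex and $1$-Lipschitz, with $\Delta(v^*)=0$ and $\Sh(t)=t\Delta(\bar V_{1:t})$. By convexity, the shortfall of two consecutive stretches of time is at most the sum of their shortfalls. In particular $\Sh(t+1)\le\Sh(t)+1$, where $\Sh(0)=0$.

The \emph{residual objective} of phase $i$ is
\[
F_i(u)=T\,\Delta\Big(\frac{z_i+T_iu}T\Big).
\]
It is the final shortfall if the last $T_i$ outcomes have average $u$, and it is convex and $T_i$-Lipschitz. We will show that $\min_{\VV}F_i\le(i-1)E$ for all $i$. The main tool is a deterministic statement about the blocks of a phase.

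\begin{lemma}[Balancing]\label{lem:balance}
In every phase, all $Z_j$ are finite, and the number $m$ of blocks is at most $M$. Moreover:
\begin{itemize}
\item[(a)] there are $c_1,\dots,c_m\in[2/3,4/3]$ with $\|\sum_jc_jY_j\|_\infty\le1$;
\item[(b)] $\|y_j\|_\infty\le300\,\ell\sqrt K\log(9KT)$ for all $j\le m+1$.
\end{itemize}
\end{lemma}
The next lemma takes the place of repeating a block. It says that anything assembled from a few pieces of the past is nearly achievable in the long run.
\begin{lemma}\label{lem:windows}
Under any policy, with probability at least $1-\delta/2$, every set $I\subseteq[T]$ that is a union of at most $M$ intervals satisfies
\[
\dist\Big(\sum_{t\in I}V_t,\ |I|\,\VV\Big)\le6\sqrt{HT\Lambda}.
\]
\end{lemma}
Let $\mathcal E$ be the event that this conclusion holds and that every copy of the learner meets its guarantee while it runs. There are at most $T$ copies, and the weight and initial state of each are determined when it starts. Hence $\Pr[\mathcal E]\ge1-\delta$.

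\begin{proposition}\label{prop:phase}
On $\mathcal E$, let $i\le p$ and suppose that $F_i(v_i)\le(i-1)E$ for some $v_i\in\VV$. Then:
\begin{itemize}
\item[(a)] $F_{i+1}(v_{i+1})\le iE$ for some $v_{i+1}\in\VV$;
\item[(b)] every time $t$ of phase $i$ has $\Sh(t)\le\max\{\Sh(T-T_i),(i-1)E\}+E+B$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:known}]
There are at most $pM$ blocks in total. Since $F_1(v^*)=0$, on $\mathcal E$ the proposition applies to all phases by induction. As $T_{p+1}=1$, the function $F_{p+1}$ is $1$-Lipschitz, and
\[
\Sh(T)=F_{p+1}(V_T)\le F_{p+1}(v_{p+1})+1\le pE+1.
\]
Part (b) gives, again by induction, $\Sh(t)\le i(E+B)$ throughout phase $i$. The $\tilde O$ forms follow from $K\le M=\tilde O(K)$ and the monotonicity of $R$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:balance}}
We use three facts from \citet[Section 5]{LV07}. Linear images of log-concave distributions are log-concave. A real log-concave variable $\xi$ with mean $0$ and variance $1$ has density at most $1$. Such a variable also satisfies $\Pr[|\xi|>a]\le e^{1-a}$ for all $a\ge0$.

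\textbf{Effect of one block on $Z_j$.} We have $Z_1=1$. Suppose that $Z_j<\infty$, and put $\sigma=\|Y_j\|_{\Sigma_j}$. By \eqref{eq:Y} and \eqref{eq:moments}, $\sigma\le1/100$, and $\sigma\ge1/400$ if the block is full. We claim that
\begin{equation}\label{eq:Zstep}
\log Z_{j+1}-\log Z_j\le\hat\mu_j^\top Y_j-\sigma/40.
\end{equation}
This is trivial if $Y_j=0$. Otherwise, draw $x$ from $f_j/Z_j$, so that $Z_{j+1}/Z_j=\E e^{\psi(x^\top Y_j)}$. Write $x^\top Y_j=\nu+\sigma\xi$, where $\nu=\mu_j^\top Y_j$ and $\xi$ is as above. Let
\[
\zeta=\min\{|\xi+\nu/\sigma|,\ 1/2\},\qquad\chi=\xi-\zeta/3.
\]
Then $\psi(x^\top Y_j)\le\nu+\sigma\chi$. The density bound gives $\E\zeta\ge\int_0^{1/2}(1-2a)\,da=1/4$, so $\E\chi\le-1/12$. Also $\chi_+\le|\xi|$ and $|\chi|\le|\xi|+1/6$. By the tail bound, $|\xi|$ is stochastically dominated by $1+X$, with $X$ standard exponential. Using $e^a\le1+a+\frac12a^2e^{a_+}$, we get
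\[
\E e^{\sigma\chi}\le1-\frac\sigma{12}+\frac{\sigma^2}2\,\E\Big[\big(\tfrac76+X\big)^2e^{(1+X)/100}\Big]\le1-\frac\sigma{12}+3\sigma^2\le1-\frac\sigma{20}.
\]
Since $\nu\le\hat\mu_j^\top Y_j+\sigma/40$ by \eqref{eq:moments}, inequality \eqref{eq:Zstep} follows. In particular, $Z_{j+1}<\infty$.

\textbf{Counting the blocks.} The second derivative of $\Xi$ along a vector $Y$ is the variance of a random variable bounded in absolute value by $\lambda\|Y\|_\infty$. Since $\|Y_j\|_\infty\le2\ell$,
\[
K\Xi(y_{j+1})-K\Xi(y_j)\le K\nabla\Xi(y_j)^\top Y_j+2K\lambda^2\ell^2=K\nabla\Xi(y_j)^\top Y_j+\frac1{45000}.
\]
Consider the potential $\Phi_j=\log Z_j+K\Xi(y_j)$, which starts at $\Phi_1=0$. We add the last inequality to \eqref{eq:Zstep} and use $d_j^\top Y_j\le0$, which holds by \eqref{eq:Y}. This gives
\[
\Phi_{j+1}-\Phi_j\le-\frac\sigma{40}+\frac1{45000}.
\]
So a full block lowers the potential by at least $1/25000$, and any other block raises it by at most $1/45000$. A block that is not full has length $\ell$ or is the last one, so there are at most $K+1$ of them.

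For a lower bound on the potential, note that $\sum_q\|Y_q\|_\infty\le2T$. Hence $f_j(x)\ge2^{-K}e^{-4T\|x\|_1}$ and
\begin{equation}\label{eq:Zlow}
\log Z_j\ge-K\log(4T).
\end{equation}
As $\Xi\ge0$, there are at most $25000K\log(4T)+K+1$ full blocks. Thus $m\le M$.

\textbf{Demonstrating (a).} Suppose that the compact convex set $\{\sum_jc_jY_j:c\in[2/3,4/3]^m\}$ misses the cube $[-1,1]^K$. By strict separation, some $x$ satisfies
\[
\sum_j\psi(x^\top Y_j)=\min_c\ x^\top\sum_jc_jY_j>\|x\|_1.
\]
Both sides are continuous and positively homogeneous in $x$. So $f_{m+1}>2^{-K}$ on a non-empty open cone, which contradicts $Z_{m+1}<\infty$.

\textbf{Demonstrating (b).} We have $\Phi_j\le(K+1)/45000$ for all $j$. Together with \eqref{eq:Zlow}, this gives $\Xi(y_j)\le\log(4T)+1/22500$. Since $\Xi(y)\ge\lambda\|y\|_\infty-\log(2K)$, we obtain $\lambda\|y_j\|_\infty\le\log(9KT)$. \hfill$\blacksquare$

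\subsection{Proof of Lemma \ref{lem:windows}}
The distance is at most $T$, so we may assume that $H\Lambda\le T$. Fix a weight $\theta$ and a deterministic set $I$ made of $m$ disjoint intervals. Cut these into at most $|I|/H+m$ pieces of length at most $H$. To a piece $\{a,\dots,b\}$, attach the variable
\[
\sum_{t=a}^b\big(\theta^\top V_t-\rho(\theta)\big)+h_\theta(s_{b+1})-h_\theta(s_a).
\]
It lies in $[-2H,2H]$, because $|\theta^\top V_t-\rho(\theta)|\le1$. By Assumption \ref{ass:span}, its conditional mean given the history up to $s_a$ is at most $0$. The terms in $h_\theta$ telescope within each interval. By the Azuma--Hoeffding inequality, for any $x>0$, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:azuma}
\sum_{t\in I}\big(\theta^\top V_t-\rho(\theta)\big)\le mH+2H\sqrt{2(|I|/H+m)\,x}.
\end{equation}
Take $x=\Lambda$ and $m\le M$. Since $MH\le H\Lambda\le T$, the right side is at most $5\sqrt{HT\Lambda}$.

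There are at most $(T+1)^{2M}$ sets $I$, and the weights have a $1/T$-net in $\|\cdot\|_1$ of size at most $(3T)^K$. A union bound over both fails with probability at most $(3T)^{3M}e^{-\Lambda}=\delta/2$. The left side of \eqref{eq:azuma} equals $\min_{v\in\VV}\theta^\top\sum_{t\in I}(V_t-v)$, so it changes by at most $1$ when $\theta$ moves to the net. It is therefore at most $6\sqrt{HT\Lambda}$ for all weights. The distance in the lemma is the positive part of its maximum over weights. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:phase}}
\textbf{The targets are good.} We claim that at step $n$ of any block $j$,
\begin{equation}\label{eq:good}
F_i(u^{(n)})\le(i-1)E+T_iR(n)/n.
\end{equation}
Let $\eta=(\theta_j^\top v_i-\theta_j^\top W^{(n)}/n)_+$. Then $\eta\le1$. Since $\theta_j^\top v_i\le\rho(\theta_j)$, the learner's guarantee also gives $\eta\le R(n)/n$. The point $u'=v_i-\eta\,\mathrm{sign}(\theta_j)$ lies in $U$, and $F_i(u')\le F_i(v_i)+T_i\eta$ is at most the right side of \eqref{eq:good}.

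In setting (L), rule \eqref{eq:targetL} minimizes $F_i$ over $U$, which proves \eqref{eq:good}. In setting (Q), the bound on $F_i(u')$ means that $(u',w')$ is feasible in \eqref{eq:targetQ} for some $w'\in\mathcal C$. So the maximizer has $w\in\mathcal C$ as well, and the constraint in \eqref{eq:targetQ} gives \eqref{eq:good}.

\textbf{One target per block.} For block $j$, write $n=n_j$ and $Y_j=(1-\gamma)Y^{(n-1)}+\gamma Y^{(n)}$ with $\gamma\in[0,1]$. Define the convex combination
\[
u_j=\frac{(1-\gamma)(n-1)u^{(n-1)}+\gamma n\,u^{(n)}+(1-\gamma)v_i}n,
\]
in which the first term is absent if $n=1$. Then $n_ju_j-W_j-Y_j=(1-\gamma)(v_i-V)$, where $V$ is the last outcome of the block. By \eqref{eq:good}, convexity and the monotonicity of $R$,
\begin{equation}\label{eq:block}
F_i(u_j)\le(i-1)E+T_iR(n_j)/n_j,\qquad\|n_ju_j-W_j-Y_j\|_\infty\le1.
\end{equation}
Since $R$ is concave, non-negative and non-decreasing, and $m\le\min\{M,T\}$, we also have
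\begin{equation}\label{eq:sumR}
\sum_{j=1}^mR(n_j)\le M\,R(T/M),\qquad m\le\sqrt{HT\Lambda}.
\end{equation}

\textbf{Demonstrating (a).} Take the coefficients $c_j$ of Lemma \ref{lem:balance}. Put $\kappa=T_i/\sum_jc_jn_j$ and $\alpha_j=\kappa c_j$. As $T_i/\sum_jn_j\in[2,3]$, we have $\kappa\in[3/2,9/2]$. Therefore
\[
\alpha_j\in[1,6],\qquad\sum_j\alpha_jn_j=T_i,\qquad\sum_j(\alpha_j-1)n_j=T_{i+1}.
\]
By Lemma \ref{lem:balance}(a) and \eqref{eq:block}, $\|\sum_j\alpha_j(n_ju_j-W_j)\|_\infty\le\kappa+6m\le11m$. Since $F_i$ is convex and $T_i$-Lipschitz,
\begin{equation}\label{eq:virtual}
F_i\Big(\frac1{T_i}\sum_j\alpha_jW_j\Big)\le\sum_j\frac{\alpha_jn_j}{T_i}F_i(u_j)+11m\le(i-1)E+6\sum_jR(n_j)+11m.
\end{equation}
The agent has collected $\sum_jW_j$. The part of $\sum_j\alpha_jW_j$ that she has not collected is
\[
\sum_j(\alpha_j-1)W_j=\int_1^6\ \sum_{j:\,\alpha_j>a}W_j\ da.
\]
For each $a$, the integrand is the total outcome over at most $M$ intervals, so Lemma \ref{lem:windows} applies to it. The total lengths of these intervals integrate to $T_{i+1}$, and $\VV$ is convex. Hence some $v_{i+1}\in\VV$ satisfies
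\[
\Big\|\sum_j(\alpha_j-1)W_j-T_{i+1}v_{i+1}\Big\|_\infty\le30\sqrt{HT\Lambda}.
\]
Equivalently, $z_{i+1}+T_{i+1}v_{i+1}$ is within $30\sqrt{HT\Lambda}$ of $z_i+\sum_j\alpha_jW_j$. By \eqref{eq:virtual} and \eqref{eq:sumR},
\[
F_{i+1}(v_{i+1})\le(i-1)E+6M\,R(T/M)+41\sqrt{HT\Lambda}=iE.
\]

\textbf{Demonstrating (b).} Let $t_i=T-T_i$. First let $t=t_i+n$ be the end of block $k$, so that $n=\sum_{j\le k}n_j$. Put $\bar u=\sum_{j\le k}n_ju_j/n$ and $\beta=n/T_i$. By \eqref{eq:block},
\[
\|t\bar V_{1:t}-z_i-n\bar u\|_\infty\le\|y_{k+1}\|_\infty+k,\qquad\beta F_i(\bar u)\le\beta(i-1)E+\sum_{j\le k}R(n_j).
\]
The point $(z_i+n\bar u)/t$ is the convex combination of $z_i/t_i$ and $(z_i+T_i\bar u)/T$ with coefficients $(1-\beta)t_i/t$ and $\beta T/t$. (The first point is absent if $t_i=0$.) Thus
\[
\Sh(t)\le(1-\beta)\Sh(t_i)+\beta(i-1)E+\sum_{j\le k}R(n_j)+k+\|y_{k+1}\|_\infty.
\]
By \eqref{eq:sumR} and Lemma \ref{lem:balance}(b), the last three terms add up to at most $E+B-\ell$. Within a block the shortfall grows by at most $\ell$, which proves (b) at all times of the phase. \hfill$\blacksquare$

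\section{Anytime Guarantees, and Matching Lower Bounds}\label{sec:any}
\subsection{Proof of Theorem \ref{thm:any}}
Call the $b$th execution of \alg\ an epoch. Since $\sum_b\delta/(2b^2)\le\delta$, with probability at least $1-\delta$ the bounds of Theorem \ref{thm:known} hold in every epoch. Epoch $b$ has length $\tau_b=CK^2b^2$. By \eqref{eq:final}, its own shortfall at its end is $\tilde O(\sqrt{KC\tau_b})=\tilde O(CK^{3/2}b)$. By \eqref{eq:inter}, its own shortfall at any earlier time is $\tilde O(CK^{3/2}b^2)$.

Let $T\ge CK^2$ lie in epoch $b$. Then $T\ge CK^2(b-1)^3/3$, so $b=O((T/(CK^2))^{1/3})$. Shortfalls are subadditive over consecutive stretches of time, and hence
\[
\max_{t\le T}\Sh(t)=\tilde O\Big(\sum_{b'<b}CK^{3/2}b'+CK^{3/2}b^2\Big)=\tilde O\big(K^{1/6}C^{1/3}T^{2/3}\big).\tag*{$\blacksquare$}
\]
In setting (L), the number $C$ is used only in the epoch lengths. If it is unknown, the lengths $K^2b^2$ give $\tilde O(K^{1/6}C^{1/2}T^{2/3})$ by the same calculation.

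\subsection{Proof of Theorem \ref{thm:lower}}
\citet[Claim 3.1]{Cheung19} observes that an anytime guarantee forces the agent to alternate among parts of the state space. In his example, each alternation costs a fixed travel time. In ours, it costs the solution of a new bandit problem. We enforce balance with a Hadamard matrix, as is common in discrepancy theory \citep{Spencer85}.

\textbf{The instances.} Let $J$ be the largest power of two with $J\le K$. Let $G\in\{\pm1\}^{J\times J}$ be a Hadamard matrix whose first row is all ones. An instance has parameters $\epsilon\in(0,1/4]$ and integers $1\le N\le N'$. Its states are the pairs $(j,i)\in[J]\times[N]$, and we call $j$ the \emph{group} of the state. Every state has two kinds of actions.
\begin{itemize}
\item There are $C$ \emph{arms}, which leave the state unchanged. Each state has one hidden \emph{good} arm.
\item There is a \emph{move} for every group $j'$ and every label in $[N']$. A hidden injection $\iota:[N]\to[N']$ is fixed. The move to $j'$ with label $\iota(i')$ leads to $(j',i')$. With a label outside the range of $\iota$, it leads to a uniformly random state of group $j'$.
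\end{itemize}
The first coordinate of the outcome is Bernoulli, with mean $1/2+\epsilon$ for the good arm and $1/2$ for all other actions. In a state of group $j$, coordinate $k\in\{2,\dots,J\}$ equals $(1+G_{kj})/2$. Any further coordinates are $0$. Our class consists of all these instances, over all $\epsilon,N,N'$.

Each instance has diameter $1$. Assumption \ref{ass:span} holds with $h_\theta=0$, where $\VV$ is the convex hull of the mean outcomes. For any weight $\theta$, every state of a group maximizing $\sum_{k=2}^J\theta_kG_{kj}$ has an arm with mean reward $\rho(\theta)$. So a scalar learner can move to that group once and then run an upper confidence bound algorithm on $C$ arms \citep{LS20}. Its regret is $\tilde O(\sqrt{Cn})$, and the class is $C$-learnable. The objective is
\[
g(w)=\tfrac12+\tfrac12w_1-\tfrac12\max_{2\le k\le J}\big|w_k-\tfrac12\big|.
\]
It is concave and $1$-Lipschitz. Mixing good arms equally over the groups gives $\opt=3/4+\epsilon/2$.

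Fix an algorithm. Draw the good arms and $\iota$ independently and uniformly, and let expectations include this draw. It suffices to prove both bounds for these expectations. For an integer $n\ge C$ to be chosen, set $\epsilon=\frac1{10}\sqrt{C/n}$. Call a step \emph{young} if fewer than $n$ earlier steps were spent in its state. Let $Q_t$ be the number of young steps up to time $t$. Let $x_t\in\R^J$ count the steps spent in each group up to time $t$, and let $I_t=\|x_t-\frac tJ\mathbf 1\|_1$.

\begin{lemma}\label{lem:young}
For every $t\ge1$, $\displaystyle\ t\,\E\Reg(t)\ge\frac\epsilon4\,\E Q_t+\frac1{4\sqrt J}\,\E I_t$.
\end{lemma}
\begin{proof}
Let $b_t$ count the steps up to time $t$ that do not pull a good arm. The rows of $G$ other than the first sum to zero, so
\[
t\,\E\Reg(t)=\frac\epsilon2\,\E b_t+\frac14\,\E\big\|G\big(x_t-\tfrac tJ\mathbf 1\big)\big\|_\infty.
\]
For any $y\in\R^J$ we have $\|Gy\|_\infty\ge\|Gy\|_2/\sqrt J=\|y\|_2\ge\|y\|_1/\sqrt J$. It remains to show that $\E b_t\ge\E Q_t/2$. We use a multiplicative form of the change of measure of \citet{ACFS02}.

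Fix a state $s$, and condition on $\iota$ and on the good arms of all other states. Stop the process after its $n$th step in $s$ or at time $t$, whichever comes first. Let $\tau\le n$ be the number of steps in $s$ until then, and let $\tau_a$ count those that pull arm $a$. Let $P_a$ be the law of the stopped process when $a$ is the good arm of $s$. Let $P_0$ be its law when $s$ has no good arm. By the chain rule,
\[
\mathrm{KL}(P_0\|P_a)=-\tfrac12\log(1-4\epsilon^2)\,\E_0\tau_a\le4\epsilon^2\,\E_0\tau_a.
\]
For a variable $X\in[0,n]$, the triangle inequality in $L^2$ gives
\[
\big|\sqrt{\E_aX}-\sqrt{\E_0X}\big|^2\le n\int\big(\sqrt{dP_a}-\sqrt{dP_0}\big)^2\le n\,\mathrm{KL}(P_0\|P_a)\le0.04\,C\,\E_0\tau_a.
\]
Taking $X=\tau_a$ and $X=\tau$, we obtain
\[
\E_a\tau_a\le(2+0.08\,C)\,\E_0\tau_a,\qquad\E_0\tau\le2\E_a\tau+0.08\,C\,\E_0\tau_a.
\]
We average both inequalities over $a$, and use $\sum_a\tau_a\le\tau$ and $C\ge16$. This yields
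\[
\frac1C\sum_a\E_a\tau_a\le0.205\,\E_0\tau\le\frac{0.41}{0.92}\cdot\frac1C\sum_a\E_a\tau\le\frac12\cdot\frac1C\sum_a\E_a\tau.
\]
In expectation, then, at most half of the young steps in $s$ pull the good arm. Summing over $s$ completes the proof.
\end{proof}

\textbf{Demonstrating (i).} Take $N=N'=1$ and $n=\lceil T/J\rceil$. Then $CJ\le n\le4T/K$, so $\frac1{20}\sqrt{KC/T}\le\epsilon\le1/\sqrt J$. Each group is a single state, and hence
\[
Q_T\ge\sum_j\min\{x_T(j),T/J\}=T-I_T/2.
\]
Lemma \ref{lem:young} now gives $T\,\E\Reg(T)\ge\epsilon T/4\ge\frac1{80}\sqrt{KCT}$.

\textbf{Demonstrating (ii).} Take $N=100T^2$, $N'=100TN$ and $n=\lfloor(CT^2/J)^{1/3}\rfloor$. Since $T\ge CJ^2$, we have $CJ\le n\le T/J$. Put
\[
r=\max_{t\le T}t\,\E\Reg(t),\qquad r_0=J^{1/6}C^{1/3}T^{2/3}.
\]
We show that $r\ge r_0/320$, which suffices because $J\ge K/2$. If $r>n\sqrt J/20$, then $r\ge r_0/40$. So assume that $r\le n\sqrt J/20$. Lemma \ref{lem:young} then gives
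\begin{equation}\label{eq:balanced}
\E I_t\le Jn/5\qquad\text{for all }0\le t\le T.
\end{equation}

Let $\mathcal G$ be the event that every move up to time $T$ leads to a state not visited before. Until it uses a label in the range of $\iota$, the process can be coupled with one in which all moves are random, and that process is independent of $\iota$. So such a label is used with probability at most $TN/N'=1/100$. Some random move hits a visited state with probability at most $T^2/N=1/100$. Thus $\Pr[\mathcal G]\ge49/50$.

Consider a window $\{t+1,\dots,t+Jn\}\subseteq[T]$, and let $x=x_{t+Jn}-x_t$. Let $j$ be any group other than that of $s_{t+1}$. On $\mathcal G$, every state of group $j$ occupied in the window is first entered in the window. So the first $n$ steps of the window that are spent in group $j$ are young. On $\mathcal G$, the number of steps in the window that are not young is therefore at most
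\[
n+\sum_{j=1}^J\big(x(j)-n\big)_+=n+\tfrac12\|x-n\mathbf 1\|_1\le n+\tfrac12(I_t+I_{t+Jn}).
\]
By \eqref{eq:balanced} and $J\ge2$, the expected number of such steps, counting also the event that $\mathcal G$ fails, is at most $(\frac12+\frac15+\frac1{50})Jn\le\frac34Jn$. Disjoint windows cover at least half of $[T]$, so $\E Q_T\ge T/8$. By Lemma \ref{lem:young},
\[
r\ge\frac{\epsilon T}{32}=\frac T{320}\sqrt{\frac Cn}\ge\frac{r_0}{320}.\tag*{$\blacksquare$}
\]

\section{Applications of the Reduction}\label{sec:app}
We illustrate Theorem \ref{thm:known}, so the horizon is known in this section. Two general remarks come first.

\textbf{Learners with a prescribed horizon.} By \eqref{eq:azuma} with $m=1$, with high probability the scalar regret on every final stretch of an $n$-step run is at least $-\tilde O(\sqrt{Hn})$. A regret bound at the end of a run therefore holds at all earlier times, up to $\tilde O(\sqrt{Hn})$. With the doubling trick, a learner that needs its horizon thus satisfies Assumption \ref{ass:learner}.

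\textbf{Computation.} Besides running the learner, \alg\ solves one program \eqref{eq:targetL} or \eqref{eq:targetQ} per step. It has $2K$ variables and is convex when $g$ is concave. Once per block it needs the estimates \eqref{eq:moments}. The level sets of $f_j$ are dilates of one explicit convex body, whose volume is $Z_j\le2^K$ times that of the unit $\ell_1$ ball. This body contains the $\ell_1$ ball of radius $1/(4T)$, so it has diameter $T^{O(K)}$. Rounding and sampling \citep{LV07} then give \eqref{eq:moments} with high probability in time polynomial in $K$ and $\log T$. None of this depends on the state space.

\subsection{Finite communicating MDPs}
UCRL2 has $R_\delta(n)=\tilde O(DS\sqrt{An})$ with $S$ states and $A$ actions \citep[Theorem 2]{JOA10}. With this learner, $\Reg(T)=\tilde O(LDS\sqrt{KA/T})$ for every $L$-Lipschitz concave $g$, without knowledge of $D$. The learner of \citet{BZ24} has regret $\tilde O(\sqrt{DSAn})$ up to lower-order terms, and it gives the leading term $\tilde O(L\sqrt{KDSA/T})$. Any further improvement for scalar rewards transfers in the same way.

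\subsection{Constraints without Slater's condition}
Let $\mathcal Z$ be a closed convex set that meets $\VV$. Put $g(w)=w_1$ for $w\in\mathcal Z$, and $g(w)=-\infty$ otherwise. In setting (Q), both the cumulative regret $T\opt-\sum_tV_{t,1}$ and the violation $T\dist(\bar V_{1:T},\mathcal Z)$ are at most $\Sh(T)$. On any $C$-learnable class they are thus $\tilde O(\sqrt{KCT})$, and strict feasibility is not needed.

For example, consider $d$-dimensional linear MDPs with known linear outcomes. \citet{HT25} give a scalar learner with regret $\tilde O(H\sqrt{d^3n})$, whose running time is polynomial and independent of the number of states. The reduction gives regret and violation $\tilde O(H\sqrt{Kd^3T})$ with the same property. \citet{YBL26a} ask for this rate in $T$. Note that our span bound concerns all scalarizations, and not only an optimal constrained policy.

\subsection{Knapsacks with small budgets}
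Let the first coordinate be a reward and the others be resource consumptions, each with budget $\mathsf B$. Suppose that a null action with outcome $0$ is always available and that $0\in\VV$, as in the knapsack model of \citet{Cheung19}. The fluid benchmark is
\[
\mathrm{OPT}=T\max\{v_1:v\in\VV,\ v_k\le\mathsf B/T\text{ for }k\ge2\}.
\]
Let $E'=pE+2$. If $\mathsf B\le E'$, always take the null action. Otherwise, apply the previous subsection with $\mathcal Z=\{w:w_k\le(\mathsf B-E')/T\text{ for }k\ge2\}$, and switch to the null action if less than one unit of some resource remains. On the event of Theorem \ref{thm:known}, each total consumption is at most $\mathsf B-1$, so the switch never occurs. Scaling an optimal $v$ towards $0$ shows that $T\opt\ge(1-E'/\mathsf B)\mathrm{OPT}$. In both cases, on a $C$-learnable class, with probability at least $1-\delta$ the reward falls short of $\mathrm{OPT}$ by at most
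\[
E'\Big(1+\frac{\mathrm{OPT}}{\mathsf B}\Big)=\tilde O\Big(\sqrt{KCT}\,\Big(1+\frac{\mathrm{OPT}}{\mathsf B}\Big)\Big).
\]
This holds for every budget and requires no estimate of $\mathrm{OPT}$. The bound of \citet{Cheung19} is of order $T^{2/3}$ and assumes $\mathsf B=\Omega(T)$.

\section{Concluding Remarks}\label{sec:end}
Under a bounded span, learning scalar rewards suffices for learning concave ones on a single trajectory. For learners with square-root regret, the exact price is a factor $\sqrt K$ at a known horizon, and a change of exponent from $1/2$ to $1/3$ for anytime guarantees. Three questions are outside our results.

\textbf{Which Classes Avoid the Anytime Price?} The instances in Theorem \ref{thm:lower}(ii) grow polynomially with $T$. The theorem gives no anytime lower bound of order $T^{-1/3}$ for a fixed number of states and actions, where an agent can reuse what she has learned. It would be useful to characterize the classes in which such reuse is possible.

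\textbf{Faster Learners.} When $R_\delta(n)$ is much smaller than $\sqrt{Hn}$, the term $\sqrt{KHT}$ dominates \eqref{eq:final}. We have not determined the optimal dependence on $K$ and $H$ in that regime.

\textbf{Smooth Objectives.} Our lower bounds use a non-smooth $g$. We have not determined the anytime price of a smooth objective on general classes.

\end{document}
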